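\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The optimal convergence radius among all methods for injective-overdetermined systems of equations under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a majorant condition, the optimal convergence radius of the Gauss-Newton method is known. We determine the optimal radius among all deterministic methods. The Gauss-Newton method with an explicit bound on the step converges superlinearly in the whole ball where the derivative of the majorant function is negative, at a rate that depends neither on the dimension nor on the condition number. For convex, H\"older and more general majorant derivatives, no deterministic method can guarantee any progress from outside this ball in a number of evaluations independent of the dimension. Under a Lipschitz-like condition with constant $K$, we also find the complexity of the problem: of the order of $\log\frac1{1-\theta}+\log\log\frac1\varepsilon$ evaluations of the function and its Jacobian are necessary and sufficient to pass from distance $\theta/K$ to distance $\varepsilon/K$. For $\theta>1$ and a Jacobian that is Lipschitz in a ball containing the starting point, even randomized methods need exponentially many evaluations in the dimension.
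\end{abstract}

\noindent{\bf Keywords:} Injective-overdetermined systems of equations; Gauss-Newton method; Majorant condition; Optimal convergence radius; Lower complexity bounds.

\section{Introduction}\label{sec:int}

Consider the system of nonlinear equations
\begin{equation}\label{eq:sys}
F(x)=0,
\end{equation}
where $F:\Omega\to\Y$ is continuously differentiable, $\Omega\subseteq\X$ is open, and $\X$, $\Y$ are Hilbert spaces. We are interested in a solution $x_*$ at which $F'(x_*)$ is injective with closed image. The standard way to compute it is the Gauss-Newton iteration $x_{k+1}=x_k-F'(x_k)^\dagger F(x_k)$, where $\dagger$ denotes the Moore-Penrose inverse. The local theory asks how close to $x_*$ the starting point has to be.

For this iteration the answer is known. If $\|F'(x_*)^\dagger\|F'$ has Lipschitz constant $K$, the optimal radius is $2/(3K)$. For Newton's method this is classical, see \cite{TW}, and it was extended to generalized Lipschitz conditions in \cite{W} and to majorant conditions in \cite{F}. The Gauss-Newton method was treated in \cite{FGO} and, without convexity of the derivative of the majorant function $f$, by Gon\c calves \cite{G}. There the optimal radius is the first point $\rho$ at which $f(\rho)=2\rho f'(\rho)$. Later work covers inexact steps \cite{G2} and refinements by a second, centered majorant \cite{AAM}.

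In these results, optimality means that one particular iteration can cycle on the boundary of the ball. This leaves open the question behind them: how good must a starting point be for \eqref{eq:sys} to be solvable efficiently by \emph{some} method, and at what cost?

Our aim is to answer this question under the hypotheses of \cite{G}. The answer is the zero $\nu$ of $f'$, which in \cite{G} serves to guarantee that $F'(x)$ is injective. We prove the following.
\begin{itemize}
\item For every majorant function, a Gauss-Newton method with explicitly bounded steps converges superlinearly from any distance less than $\nu$ at which the majorant condition holds.
\item If $tf''(t)$ is nondecreasing, then beyond $\nu$ every deterministic method can be kept from decreasing either the error or the residual for any prescribed number of steps, even when $F$ has only one zero.
\item Under a Lipschitz-like condition, where $\nu=1/K$, the number of evaluations used by the bounded-step method is optimal up to an absolute constant, uniformly as the initial distance tends to $\nu$ and the tolerance tends to $0$.
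\item Beyond $1/K$, randomized methods need exponentially many evaluations, even for smooth square systems whose Jacobian is Lipschitz in a ball around $x_*$ containing $x_0$.
\end{itemize}

The bounded step itself is classical. It is the trust-region form of the Levenberg-Marquardt step \cite{M}, see also \cite{BF}. Hanke \cite{H} showed that suitable Levenberg-Marquardt steps decrease the error under a tangential cone condition, and Lemma~\ref{lem:avg} below implies such a condition at $x_*$. However, the decrease given by that argument deteriorates with the condition number. When $F'$ is globally Lipschitz, the radius $1/K$ can also be extracted from the basic estimates for Nesterov's method \cite{N07}. These compare $F'$ at points between consecutive iterates, which a majorant condition does not allow. What is new in our upper bound is Lemma~\ref{lem:lin} and the resulting choice of step bounds.

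Our lower bounds use the resisting oracle of \cite{NY} and a tridiagonal chain as in \cite{N04}. The closest results we know are the following. Yudin and Gasnikov \cite{YG} prove lower bounds for methods that move in the span of the Jacobian rows. Their classes are described by the initial residual and by conditions such as uniform surjectivity of the Jacobian. An injective Jacobian has rows that span the whole space, so a span restriction gives nothing here. Jang and Ryu \cite{JR} hide coordinates from derivative oracles in fixed-point problems. Neither paper concerns the convergence radius. Limits on the order of convergence go back to \cite{BWW}, and a lower bound of order $\log\log(1/\varepsilon)$ due to Shi and Wang is described in \cite{YG}. We claim no novelty for that term. The main work lies in the term $\log\frac1{1-\theta}$, for which the solution has to be hidden from a method that sees complete, injective Jacobians.

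The paper is organized as follows. Section~\ref{sec:not} contains notation and a lemma on linear problems. The main theorem is stated and proved in Section~\ref{sec:main}. Special cases, including the two complexity theorems, are in Section~\ref{sec:special}. Section~\ref{sec:final} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}

Hilbert spaces are real; a complex space is regarded as a real one. We write $B(a,\delta)$ and $B[a,\delta]$ for open and closed balls. Operators carry the operator norm, and ``smooth'' means $C^\infty$.

A \emph{method} is any deterministic rule that computes $x_{k+1}$ from $x_0$ and the evaluations $F(x_j)$, $F'(x_j)$, $0\le j\le k$. Its memory and computing power are unrestricted. It may depend on the spaces, on the majorant function and on a bound for $\|x_0-x_*\|$. In all lower bounds $F$ is defined on the whole space, and we translate $x_0$ to $0$.

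\begin{lemma}\label{lem:lin}
Let $T,\bar T:\X\to\Y$ be continuous linear operators, $m>0$ and $0\le q<1$. Suppose that $\|\bar Tv\|\ge m\|v\|$ for all $v$ and that $\|\bar T-T\|\le qm$. Given $d\in\X$ and $\Delta>0$, the function $w\mapsto\|\bar Td-Tw\|$ has a unique minimizer $w$ in $B[0,\Delta]$, and at least one of the following holds:
\[
\mbox{\rm (a)}\quad\|d-w\|^2\le\|d\|^2-\Delta^2,\qquad\qquad
\mbox{\rm (b)}\quad\|d-w\|\le\frac{q}{\sqrt{1-q^2}}\,\|w\|.
\]
\end{lemma}

\begin{proof}
Since $\|Tv\|\ge(1-q)m\|v\|$, the squared objective is strongly convex, so $w$ exists and is unique. Put $z=d-w$ and $y=\bar Td-Tw$. By the optimality conditions, there is $\lambda\ge0$ with $T^*y=\lambda w$ and $\lambda(\|w\|-\Delta)=0$.

If $\lambda\ip wz>0$, then $\|w\|=\Delta$ and $\|d\|^2\ge\|z\|^2+\|w\|^2$, which gives (a).

Otherwise $\ip y{Tz}=\lambda\ip wz\le0$, that is, $\|y+Tz\|\le\|y-Tz\|$. With $D=\bar T-T$ we have $y=\bar Tz+Dw$ and $Tz=\bar Tz-Dz$. Hence
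\[
\|2\bar Tz+D(w-z)\|\le\|D(w+z)\|.
\]
By the hypotheses and the parallelogram law,
\[
2m\|z\|\le qm\big(\|w-z\|+\|w+z\|\big)\le2qm\sqrt{\|w\|^2+\|z\|^2},
\]
which gives (b).
\end{proof}

\section{Local analysis and the optimal radius}\label{sec:main}

We state the main theorem first. We then study the scalar sequence, relate the majorant function to $F$, construct the systems that prove optimality, and finally prove convergence.

\begin{theorem}\label{th:main}
Let $\X$, $\Y$ be Hilbert spaces, $\Omega\subseteq\X$ open and $F:\Omega\to\Y$ continuously differentiable. Suppose that $F(x_*)=0$ and that $F'(x_*)$ is injective with closed image. Let $0<R\le\infty$, $\beta:=\|F'(x_*)^\dagger\|$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Let $f:[0,R)\to\R$ be continuously differentiable, with
\begin{equation}\label{eq:maj}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
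\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Define $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and
\[
r:=\min\{\kappa,\nu\},\qquad q(t):=\sup_{0<s\le t}\Big[1-\frac{sf'(s)}{f(s)}\Big],\quad 0<t<\nu.
\]

\noindent{\bf (i)} If $0<t_0<r$ and $\|x_0-x_*\|\le t_0$, then the sequences given by $t_{k+1}=q(t_k)t_k$ and
\begin{equation}\label{eq:method}
x_{k+1}=\operatorname*{argmin}_{x\in\X}\Big\{\|F(x_k)+F'(x_k)(x-x_k)\|\;:\;\|x-x_k\|^2\le t_k^2-t_{k+1}^2\Big\}
\end{equation}
are well defined. The sequence $\{t_k\}$ decreases strictly to $0$, $t_{k+1}/t_k\to0$, and
\[
\|x_k-x_*\|\le t_k,\qquad\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).
\]

\noindent Suppose, additionally, that $\nu<R$ and that, for some $0\le p\le1$,
\begin{itemize}
\item[{\bf h)}] $f'(t)=-1+\int_0^tL(s)\,ds$, where $L>0$ and $t^{1-p}L(t)$ is nondecreasing in $(0,R)$.
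\end{itemize}
Then the following also hold.

\smallskip
\noindent{\bf (ii)} In {\rm (i)} we have $t_k\le\nu\,(t_0/\nu)^{(p+1)^k}$ for all $k$.

\smallskip
\noindent{\bf (iii)} The radius $\nu$ is the best possible among all methods. Precisely, let $\nu<t_0<R$ and $N\ge1$. For every method there is a continuously differentiable $F:\R^{N+1}\to\R^{N+2}$ with exactly one zero $x_*$, satisfying the hypotheses above with $\beta=1$ and $\kappa=R$, such that
\[
\|x_k-x_*\|\ge\|x_0-x_*\|=t_0,\qquad\|F(x_k)\|\ge\|F(x_0)\|,\qquad k=0,\dots,N.
\]
This remains true if the method also receives the derivatives of all orders at each $x_k$.
\end{theorem}

\begin{remark}
Part (i) needs no hypothesis on $F$ or $f$ beyond those of Theorem~2 of \cite{G}. The error factor obtained there for the Gauss-Newton step at distance $t$ is $\mu(t)=f(t)/(tf'(t))-1$, which reaches $1$ at $t=\rho$. Our factor $1-tf'(t)/f(t)$ equals $\mu(t)/(1+\mu(t))$. It is always smaller, and it stays below $1$ in $(0,\nu)$. Condition {\bf h} is the one used in Section~3.2 of \cite{G}, here imposed on $(0,R)$. It holds with $p=1$ whenever $f'$ is convex.
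\end{remark}

\begin{remark}
The function $F(x)=(x^2-1)/2$ with $x_0=0$ shows that, at distance $\nu$, a method may be unable to tell which of two zeros is $x_*$. Part (iii) shows that the obstruction is not this ambiguity. The zero is unique, and the method cannot even reduce the residual.
\end{remark}

\begin{example}
For $f(t)=e^{-t}-1$ and $\kappa=\infty$, the optimal radius of the Gauss-Newton method is $\rho\approx1.256$. Here $\nu=\infty$, so \eqref{eq:method} converges from every starting point.
\end{example}

For the rest of this section the hypotheses of Theorem~\ref{th:main} are in force. We assume {\bf h} and $\nu<R$ only where we say so.

\subsection{Preliminary results}

\subsubsection{The scalar sequence}

\begin{proposition}\label{pr:scalar}
The function $q$ is nondecreasing, takes values in $(0,1)$, and tends to $0$ as $t\to0$. If $0<t_0<\nu$, then $\{t_k\}$ decreases strictly to $0$ and $t_{k+1}/t_k\to0$. If {\bf h} holds and $\nu<R$, then Theorem~\ref{th:main}{\rm(ii)} holds.
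\end{proposition}

\begin{proof}
By {\bf h1} and {\bf h2}, $f(t)<tf'(t)<0$ in $(0,\nu)$. So $q_0(t):=1-tf'(t)/f(t)$ is continuous, lies in $(0,1)$ and tends to $0$ as $t\to0$. The claims about $q$ follow. They give $0<t_{k+1}\le q(t_0)t_k$ and $t_{k+1}/t_k=q(t_k)\to0$.

Under {\bf h} we have $tf'(t)-f(t)=\int_0^tsL(s)\,ds$. Hence
\[
\frac{q_0(t)}{t^p}=\frac{t}{|f(t)|}\int_0^1\tau^p\,(\tau t)^{1-p}L(\tau t)\,d\tau .
\]
Both factors are positive and nondecreasing in $(0,\nu)$. Thus $q=q_0$, and $q(t)/t^p\le s^{-p}$ for every $s\in(t,\nu)$. It follows that $t_{k+1}/\nu\le(t_k/\nu)^{p+1}$.
\end{proof}

\subsubsection{The majorant function and the nonlinear function}

We compare $F'(x)$ with the mean of $F'$ on the segment from $x_*$ to $x$.

\begin{lemma}\label{lem:avg}
Let $0<t=\|x-x_*\|<r$, $\bar T=\int_0^1F'(x_*+\tau(x-x_*))\,d\tau$ and $m=|f(t)|/(\beta t)$. Then
\[
F(x)=\bar T(x-x_*),\qquad\|\bar Tv\|\ge m\|v\|\quad(v\in\X),\qquad\|\bar T-F'(x)\|\le q(t)\,m .
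\]
\end{lemma}

\begin{proof}
The identity holds because $F(x_*)=0$. By \eqref{eq:maj},
\[
\beta\|\bar T-F'(x_*)\|\le\int_0^1[f'(\tau t)+1]\,d\tau=1-\beta m .
\]
Since $\beta\|F'(x_*)v\|\ge\|v\|$, the first inequality follows. Using \eqref{eq:maj} again,
\[
\beta\|F'(x)-\bar T\|\le f'(t)-\frac{f(t)}t=\Big[1-\frac{tf'(t)}{f(t)}\Big]\beta m .\qedhere
\]
\end{proof}

\subsubsection{Optimal ball of convergence}\label{sec:opt}

In this part the spaces are Euclidean. Suppose that $F$ is continuously differentiable on $\X$, smooth away from its zero $x_*$, and that $F'(x_*)$ is an isometry. If
\begin{equation}\label{eq:radial}
\|\partial_tF'(x_*+tz)\|\le L(t),\qquad\|z\|=1,\quad0<t<R,
\end{equation}
then integration along rays gives \eqref{eq:maj} with $\beta=1$, $\kappa=R$ and $f'(t)=-1+\int_0^tL$.

The next lemma changes the Jacobian along one ray without changing the values on it, and keeps control of the left-hand side of \eqref{eq:radial}. Fix a smooth $\psi_0:\R\to[0,1]$ with $\psi_0=1$ in $(-\infty,-2]$, $\psi_0=0$ in $[0,\infty)$ and $|\psi_0'|\le1$. For $0<\eta<1$, define the logarithmic cutoff
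\begin{equation}\label{eq:cut}
\psi(a):=\psi_0\big(\eta\log(2a/\eta)\big)\quad(a>0),\qquad\psi(0):=1 .
\end{equation}
It equals $1$ near $0$, vanishes for $a\ge\eta/2$, and satisfies $|a\psi'(a)|\le\eta$.

\begin{lemma}\label{lem:cone}
Let $\|v\|=1$. Let $\Gamma(t):\X\to\Y$, $t\ge0$, be a smooth family of linear operators with $\Gamma(0)=0$ and $\Gamma(t)v=0$ for all $t$. For $t\ge0$ and $\|z\|=1$, put
\[
\chi(z):=\psi(\|z-v\|),\qquad W(tz):=\chi(z)\,\Gamma(t)\,tz .
\]
Then $W$ is continuously differentiable, smooth away from $0$, and
\[
W'(0)=0,\qquad W(tv)=0,\qquad W'(tv)=\Gamma(t),
\]
\[
\|\partial_tW'(tz)-\chi(z)\Gamma'(t)\|\le2\eta\big(\|\Gamma'(t)\|+t\|\Gamma''(t)\|\big).
\]
\end{lemma}

\begin{proof}
Extend $\chi$ to $\X\setminus\{0\}$ as a function constant on rays. It is smooth, and $\|\nabla\chi(z)\|\,\|z-v\|\le\eta$ for $\|z\|=1$. For $t>0$,
\[
W'(tz)=\chi(z)\Gamma(t)+\Gamma(t)z\,\nabla\chi(z)^T+t\chi(z)\Gamma'(t)zz^T .
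\]
This tends to $0$ uniformly as $t\to0$, and it equals $\Gamma(t)$ for $z=v$. Differentiating in $t$,
\[
\partial_tW'(tz)-\chi(z)\Gamma'(t)=\Gamma'(t)z\,\nabla\chi(z)^T+\chi(z)\big[\Gamma'(t)+t\Gamma''(t)\big]zz^T .
\]
The estimate follows from $\Gamma'z=\Gamma'(z-v)$, $\Gamma''z=\Gamma''(z-v)$ and $\chi(z)\|z-v\|\le\eta$.
\end{proof}

\begin{lemma}\label{lem:best}
If {\bf h} holds and $\nu<R$, then Theorem~\ref{th:main}{\rm(iii)} holds.
\end{lemma}

\begin{proof}
By {\bf h}, the function $tL(t)$ is positive and nondecreasing. Since $t_0>\nu$, we have $\int_0^{t_0}L>1$. Approximating the monotone function $tL(t)$ from below, we find $\lambda\in(0,1)$ and a smooth $g:\R\to[0,1]$ such that $g'$ is supported in a compact interval $I\subset(0,t_0)$ and
\[
g(0)=0,\qquad g(t_0)=1,\qquad0\le g'\le\lambda L\ \mbox{ in }I.
\]
Let $\phi(s)=\int_0^s(1-g)$. This function vanishes only at $0$ and is constant near $t_0$.

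Write $\R^{N+2}=\R\times\R^{N+1}$. Let $\pi_x$ be the orthogonal projection onto the span of $x$, with $\pi_0=0$. Run the method from $x_0=0$, and answer at each $x_j$ with the value and the derivatives of the affine map
\begin{equation}\label{eq:answer}
x\mapsto(\phi(t_0),\pi_{x_j}x).
\end{equation}
This determines $x_1,\dots,x_N$. Choose a unit vector $u$ orthogonal to all of them, and put
\[
x_*=-t_0u,\qquad P=\mathrm{Id}-uu^T,\qquad G(x)=\big(\phi(\ip{x-x_*}u),\,Px\big).
\]
Then $G(x_*)=0$ and $G'(x_*)$ is an isometry.

Discard repetitions among the $x_j$. The directions $v_j=(x_j-x_*)/\|x_j-x_*\|$ are then distinct, and $\ip{v_j}u>0$. The operator $P_j=P-\pi_{x_j}$ is the orthogonal projection onto $\{u,x_j\}^\perp$, so $P_jv_j=0$. Let $W_j$ and $\chi_j$ be given by Lemma~\ref{lem:cone} for $v_j$ and $\Gamma_j(t)w=(0,-g(t)P_jw)$. Take $\eta$ so small that the spherical caps $\|z-v_j\|<\eta$ are disjoint and lie in $\{\ip zu>0\}$. Define
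\[
F(x)=G(x)+\sum_jW_j(x-x_*).
\]

We check \eqref{eq:radial}. Let $\|z\|=1$, $0<t<R$ and $s=t\ip zu$. At most one $W_j$ contributes on this ray. By Lemma~\ref{lem:cone}, $\partial_tF'(x_*+tz)$ is the operator
\[
w\mapsto-\Big(\frac{sg'(s)}t\ip uw,\;\chi_j(z)g'(t)P_jw\Big)
\]
plus an error that is uniformly $O(\eta)$ and vanishes for $t\notin I$. If $s\le0$ then $g'(s)=0$, and if $s>0$ then $sg'(s)\le\lambda sL(s)\le\lambda tL(t)$. Moreover, $\ip uw^2+\|P_jw\|^2\le\|w\|^2$. So the displayed operator has norm at most $\lambda L(t)$. As $L$ is bounded away from $0$ in $I$, \eqref{eq:radial} holds for small $\eta$.

The first component of $F$ is $\phi(\ip{x-x_*}u)$. It vanishes only on the hyperplane $x_*+u^\perp$, where $F(x)=(0,x-x_*)$. Hence $x_*$ is the only zero.

Finally, $\|x_j-x_*\|^2=t_0^2+\|x_j\|^2$. So $g=1$ and $\chi_j=1$ at the arguments corresponding to points near $x_j$, and there $F(x)=(\phi(t_0),Px-P_jx)$. This is the map \eqref{eq:answer}. The method applied to $F$ therefore produces $x_0,\dots,x_N$, and $\|F(x_j)\|\ge\phi(t_0)=\|F(x_0)\|$.
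\end{proof}

\subsection{The Gauss-Newton sequence with bounded steps}

\begin{corollary}\label{co:conv}
The statements about $\{x_k\}$ in Theorem~\ref{th:main}{\rm(i)} hold.
\end{corollary}

\begin{proof}
Assume that $d:=x_k-x_*$ satisfies $\|d\|\le t_k$. If $d=0$, then $x_{k+1}=x_*$. Otherwise, by Lemma~\ref{lem:avg} and the monotonicity of $q$, Lemma~\ref{lem:lin} applies with
\[
T=F'(x_k),\qquad q=q_k:=q(t_k),\qquad\Delta=\sqrt{t_k^2-t_{k+1}^2}=t_k\sqrt{1-q_k^2}.
\]
Thus $x_{k+1}=x_k-w$ is well defined, and $z:=x_{k+1}-x_*=d-w$. In case (a),
\[
\|z\|^2\le\|d\|^2-(1-q_k^2)t_k^2\le q_k^2\|d\|^2 .
\]
In case (b), $\|z\|\le q_k\Delta/\sqrt{1-q_k^2}=q_kt_k$. In both cases $\|z\|\le t_{k+1}$, which completes the induction.

In case (b) we also have $\sqrt{1-q_k^2}\,\|z\|\le q_k(\|z\|+\|d\|)$. Hence, in both cases, $\|z\|\le2q_k\|d\|$ as soon as $q_k\le1/4$. Since $q_k\to0$, the convergence is superlinear.
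\end{proof}

Theorem~\ref{th:main} follows from Proposition~\ref{pr:scalar}, Lemma~\ref{lem:best} and Corollary~\ref{co:conv}.

\begin{remark}
The iteration \eqref{eq:method} uses $f$ and $t_0$, but not $\beta$. For convergence, any sufficiently small constant step bound $\Delta$ also works. Indeed, take $\bar t\le t_0$ with $q(\bar t)\le1/4$, and let $q(t_0)\Delta\le(\bar t/2)\sqrt{1-q(t_0)^2}$. By the proof above, each step either lowers the squared error by at least $\Delta^2$ or at least halves the error. So the iterates converge, and from some index on they are ordinary Gauss-Newton iterates.
\end{remark}

\section{Special cases}\label{sec:special}

\subsection{Convergence under H\"older-like and Smale conditions}

Let $F$, $x_*$, $\beta$ and $\kappa$ be as in Theorem~\ref{th:main}.

\begin{corollary}\label{co:holder}
Let $K>0$ and $0<p\le1$, and suppose that
\begin{equation}\label{eq:holder}
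\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau^p)\|x-x_*\|^p,\qquad x\in B(x_*,\kappa),\ \tau\in[0,1].
\end{equation}
If $0<t_0<\min\{\kappa,K^{-1/p}\}$ and $\|x_0-x_*\|\le t_0$, then \eqref{eq:method} satisfies
\[
t_{k+1}=\frac{pKt_k^{p+1}}{p+1-Kt_k^p},\qquad K\|x_k-x_*\|^p\le(Kt_0^p)^{(p+1)^k}.
\]
The radius $K^{-1/p}$ is the best possible among all methods, in the sense of Theorem~\ref{th:main}{\rm(iii)}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $f(t)=Kt^{p+1}/(p+1)-t$ and $L(t)=pKt^{p-1}$.
\end{proof}

The optimal radius of the Gauss-Newton method \cite{G} is smaller by the factor $[(2p+1)/(p+1)]^{1/p}$. This factor is $3/2$ for $p=1$ and tends to $e$ as $p\to0$.

\begin{corollary}
Let $F$ be analytic, $\gamma:=\sup_{n>1}(\beta\|F^{(n)}(x_*)\|/n!)^{1/(n-1)}\in(0,\infty)$ and $R=1/\gamma$. Put $\nu=(1-1/\sqrt2)/\gamma$. If $0<t_0<\min\{\kappa,\nu\}$ and $\|x_0-x_*\|\le t_0$, then \eqref{eq:method} satisfies
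\[
t_{k+1}=\frac{\gamma t_k^2}{(1-\gamma t_k)(1-2\gamma t_k)},\qquad\|x_k-x_*\|\le\nu\,(t_0/\nu)^{2^k}.
\]
\end{corollary}

\begin{proof}
Let $f(t)=t/(1-\gamma t)-2t$. The Taylor series of $F''$ at $x_*$ gives $\beta\|F''(x)\|\le f''(\|x-x_*\|)$ in $B(x_*,\kappa)$, and hence \eqref{eq:maj}. Since $f'$ is convex, {\bf h} holds with $p=1$.
\end{proof}

The corresponding radius in \cite{G} is $(5-\sqrt{17})/(4\gamma)$. We do not claim that $\nu$ is optimal among analytic maps.

\subsection{Optimal complexity under a Lipschitz-like condition}

Consider the maps $F$ between Euclidean spaces that satisfy \eqref{eq:holder} with $p=1$ and $\kappa=\infty$. Let $\mathcal N(\theta,\varepsilon)$ be the least $N$ for which, in all dimensions, some method guarantees $K\|x_N-x_*\|\le\varepsilon$ for all such maps with $K\|x_0-x_*\|\le\theta$. The scaling $F\mapsto\lambda F(\cdot/\lambda)$ shows that this number does not depend on $K$.

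\begin{theorem}\label{th:complexity}
There is an absolute constant $c_0>0$ such that, for $1/2\le\theta<1$ and $0<\varepsilon\le1/4$,
\[
c_0\Big(\log_2\frac1{1-\theta}+\log_2\log_2\frac1\varepsilon\Big)\le\mathcal N(\theta,\varepsilon)\le\Big\lceil\log_2\frac1{1-\theta}+\log_2\log_2\frac1\varepsilon\Big\rceil .
\]
The method \eqref{eq:method} achieves the upper bound.
\end{theorem}

The main step is the following proposition.

\begin{proposition}\label{pr:chain}
There is an absolute constant $c\in(0,1/4]$ with the following property. Let $N\ge1$ and $0<\delta\le c^{4N+4}$. In suitable Euclidean spaces, for every method there is a map $F$ satisfying \eqref{eq:holder} with $p=1$, $\beta=1$, $\kappa=\infty$ and $K=1+\delta$, such that $\|x_0-x_*\|=1-2\delta$ and
\[
\|x_k-x_*\|>1/2,\qquad\|F(x_k)\|\ge3/8,\qquad k=0,\dots,N.
\]
\end{proposition}

\begin{proof}
We construct a map $G$ whose values on a hyperplane $\Pi$ disclose one new direction at a time. We then find substitutes $J(x)$ for its Jacobians on $\Pi$ that disclose no more, and install them by Lemma~\ref{lem:cone}. The letter $C$ denotes absolute constants, independent of $c$, $N$ and $\delta$. We take $c$ small in terms of these constants.

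\medskip\noindent\emph{Step 1: linear ingredients.}
Let $n=2N+1$, $\X=\R^n$ and $\Y=\R\times\R^n\times\R^{n\times n}$, with the Frobenius inner product in the last factor. Put $\bar e=(1,0,0)\in\Y$, $\alpha=\sqrt{1-c^2}$ and $a=1-2\delta$. Let $e_1,\dots,e_{N+1}\in\X$ be orthonormal vectors, to be chosen in Step 5.

Let $u=\sum_iu_ie_i$ be the unit vector with $u_i=c^2u_{i+1}>0$ for $i\le N$. The numbers $u_i$ do not depend on the $e_i$, and $u_{N+1}^2\ge1-c^4$. Put $x_*=-au$, $P=\mathrm{Id}-uu^T$ and $\Pi=e_{N+1}^\perp$. To each $x\in\X$ we associate
\[
d=x-x_*,\qquad s=\ip du=a+\ip xu,\qquad y=Pd=Px .
\]
For $x\in\Pi$ we have $|\ip xu|\le c^2\|x\|$ and $\ip d{e_{N+1}}=au_{N+1}$. Hence
\begin{equation}\label{eq:Pi}
\|x\|\le2\|y\|,\qquad\|d\|>1/2\qquad(x\in\Pi).
\end{equation}

Let $S=\sum_{i\le N}e_{i+1}e_i^T$, and define
\[
U=\mathrm{Id}-e_{N+1}e_{N+1}^T-c^2S^T,\qquad Q=U^TU,
\]
\[
V=c^2S\Big(\mathrm{Id}-\frac{u\,e_{N+1}^T}{u_{N+1}}\Big),\qquad b(x)=\frac{2\delta}{u_1}\,e_1-Vx .
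\]
Then $Uu=0$ and $Vu=0$. Since
\[
Q-P=uu^T-e_{N+1}e_{N+1}^T-c^2(S+S^T)+c^4SS^T,
\]
we have $\|Q-P\|\le4c^2$. So $Q$ maps $u^\perp$ to itself, with spectrum there in $[3/4,5/4]$. Also $\|V\|\le3c^2$, $u_1=c^{2N}u_{N+1}$ and $\sqrt\delta\le c^{2N+2}$. Therefore
\begin{equation}\label{eq:b}
\|b(x)\|\le3c^2(\|y\|+\sqrt\delta).
\end{equation}
For $x\in\Pi$ we have $Vx=c^2Sx$, and the relation $u_i=c^2u_{i+1}$ gives
\begin{equation}\label{eq:bu}
\ip{Vx}u=\ip xu=s-a,\qquad\ip{b(x)}u=1-s\qquad(x\in\Pi).
\end{equation}

Finally, define a linear isometry $A$ and a bilinear map $\Lambda$, both with values in $\Y$, by
\[
Aw=\big(\ip uw,\;\alpha Pw,\;c\,(Pw)u^T\big),\qquad
\Lambda(b,w)=\Big(0,\;\frac{\ip bu}\alpha\,w,\;-\frac1c\,bw^T\Big).
\]
We have $\|\Lambda(b,w)\|\le(2/c)\|b\|\|w\|$. The third components are chosen so that
\begin{equation}\label{eq:identity}
\big\langle Aw,\ip bw\bar e+\Lambda(b,w)\big\rangle
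=\ip uw\ip bw+\ip bu\|Pw\|^2-\ip{Pw}b\ip uw=\ip bu\|w\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the map $G$.}
Fix a smooth function $\xi$ with $\xi=0$ in $[0,1/4]$ and $\xi=1$ in $[1/2,\infty)$. Put
\[
Z(x)=\big(0,\alpha(Q-P)y,-c\,yu^T\big)+\Lambda(b(x),x),\qquad E(x)=\xi(\|d\|)Z(x),
\]
\[
G(x)=Ad-\tfrac12s^2\bar e+E(x).
\]
Then $G$ is smooth, $G(x_*)=0$ and $G'(x_*)=A$. In a neighborhood of $\Pi$,
\begin{equation}\label{eq:G}
G(x)=\big(s-\tfrac12s^2,\;\alpha Qx,\;0\big)+\Lambda(b(x),x).
\end{equation}

For a unit vector $z$, let $\sigma(z)=(\|Pz\|^2+\delta)^{1/2}$. The map $Z$ is a polynomial of degree two in $d$, with values in $\bar e^\perp$ and coefficients of norm at most $Cc$. Since $Vz=VPz$, the polynomial $t\mapsto Z(x_*+tz)$ has coefficients of norm at most $Cc\,\sigma(z)$. The derivatives of $\xi$ are supported in $[1/4,1/2]$. Hence, for all $t\ge0$,
\begin{equation}\label{eq:E}
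\|E''(x_*+tz)\|\le Cc,\qquad\|E''(x_*+tz)(z,z)\|\le Cc\,\sigma(z).
\end{equation}
One of the vectors $u\pm z$ has norm at most $\sqrt2\|Pz\|$, so also $\|E''(x_*+tz)(z,u)\|\le Cc\,\sigma(z)$. Let
\[
M(t,z):=\partial_tG'(x_*+tz)=-\ip uz\,\bar eu^T+E''(x_*+tz)(z,\cdot).
\]
The two terms have orthogonal ranges. Writing $w=\ip uwu+Pw$, we obtain for small $c$
\[
\|M(t,z)w\|^2\le\big(1-\|Pz\|^2+Cc^2\sigma(z)^2\big)\ip uw^2+Cc^2\|Pw\|^2\le(1+\delta)\|w\|^2 .
\]
Therefore
\begin{equation}\label{eq:M}
\|M(t,z)\|\le1+\delta/2 .
\end{equation}

\medskip\noindent\emph{Step 3: the substitute Jacobians.}
For $x\in\Pi$, write $b=b(x)$ and define
\begin{equation}\label{eq:J}
J(x)w=\ip bw\bar e+\Lambda(b,w)+\frac{\ip{Qx}w}{\ip{Qx}x}\Big[(0,\alpha Qx,0)-\ip by\bar e-\Lambda(Vx,x)\Big].
\end{equation}
The last term is omitted if $x=0$. We claim that
\begin{equation}\label{eq:Jprop}
J(x)d=G'(x)d,\qquad\|J(x)-A\|^2\le s^2+Cc^2(\|y\|^2+\delta).
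\end{equation}
We have $\ip{Qx}d=\ip{Qx}x$, and $\ip b{d-y}=s(1-s)$ by \eqref{eq:bu}. By \eqref{eq:J} and \eqref{eq:G}, both $J(x)d$ and $G'(x)d$ are therefore equal to
\[
\big(s(1-s),\alpha Qx,0\big)+\Lambda(b,d)-\Lambda(Vx,x).
\]

For the inequality, let $\|w\|=1$ and $\omega=c(\|y\|+\sqrt\delta)$. If $x\neq0$, put
\[
\ell=\frac{Qx}{\|Qx\|}\in u^\perp,\qquad\mu=\frac{\|Qx\|^2}{\ip{Qx}x}\in\Big[\frac34,\frac54\Big],\qquad\lambda=\ip\ell w .
\]
If $x=0$, omit all terms containing $\lambda$ below. By \eqref{eq:Pi}, \eqref{eq:b} and $\|Vx\|\le3c^2\|y\|$, we can write
\[
J(x)w=J_1+\lambda\mu\,(0,\alpha\ell,0)+\lambda J_2,\qquad\|J_1\|+\|J_2\|\le C\omega,
\]
where $J_1=\ip bw\bar e+\Lambda(b,w)$. By \eqref{eq:identity} and \eqref{eq:bu}, $\ip{Aw}{J_1}=1-s$. Also $\ip{Aw}{(0,\alpha\ell,0)}=\alpha^2\lambda$. Expanding the square,
\[
\|Aw-J(x)w\|^2\le1-2(1-s)-\alpha^2(2\mu-\mu^2)\lambda^2+C\omega|\lambda|+C\omega^2 .
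\]
Here $\alpha^2(2\mu-\mu^2)\ge1/2$ and $2s-1\le s^2$. Maximizing over $\lambda$ proves \eqref{eq:Jprop}.

\medskip\noindent\emph{Step 4: a path from $A$ to $J(x)$.}
Fix $x\in\Pi$, and let $\bar t=\|d\|$, $v=d/\bar t$ and $\sigma=\sigma(v)$. We construct a smooth family of operators $\widetilde M(t)$, $t\ge0$, with
\begin{equation}\label{eq:path}
\widetilde M(t)v=M(t,v)v,\qquad\int_0^{\bar t}\widetilde M(t)\,dt=J(x)-A,\qquad\|\widetilde M(t)\|\le1+\delta/2 .
\end{equation}
Let $D=(J(x)-A)/\bar t$. By \eqref{eq:Jprop} and $\bar t>1/2$,
\[
\|D\|\le\tfrac12(1+\|D\|^2)\le1-\tfrac12\|Pv\|^2+Cc^2\sigma^2 .
\]
By the identity in \eqref{eq:Jprop}, $Dv$ is the mean over $t\in[0,\bar t]$ of
\[
M(t,v)v=-(1-\|Pv\|^2)\,\bar e+E''(x_*+tv)(v,v).
\]
So $h(t):=M(t,v)v-Dv$ is orthogonal to $\bar e$ and has mean zero on $[0,\bar t]$. By \eqref{eq:E},
\[
\|h(t)\|\le Cc\,\sigma,\qquad\|Dv+\bar e\|\le C\sigma .
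\]
Define
\[
\Sigma(t)=\bar e\,h(t)^T-h(t)\bar e^T,\qquad\widetilde M(t)=(\mathrm{Id}+\Sigma(t))D-\Sigma(t)(Dv+\bar e)v^T .
\]
Since $\Sigma(t)\bar e=-h(t)$ and $\Sigma$ has mean zero on $[0,\bar t]$, the two identities in \eqref{eq:path} hold. The operator $\Sigma(t)$ is skew-symmetric with norm $\|h(t)\|$, so $\|\mathrm{Id}+\Sigma(t)\|^2=1+\|h(t)\|^2$. Consequently, for small $c$,
\[
\|\widetilde M(t)\|\le(1+Cc^2\sigma^2)\|D\|+Cc\,\sigma^2\le1-\tfrac12\|Pv\|^2+Cc\,(\|Pv\|^2+\delta)\le1+\delta/2 .
\]

\medskip\noindent\emph{Step 5: choice of the vectors $e_i$.}
Let $0\le j\le N$, and let $x$ be orthogonal to $e_{j+1},\dots,e_{N+1}$. Then $Qx$, $Vx$, $b(x)$ and $s=a+\sum_{i\le j}u_i\ip x{e_i}$ are determined by $x$ and $e_1,\dots,e_{j+1}$. Apart from these, the vector $u$ enters \eqref{eq:G} and \eqref{eq:J} only through the numbers in \eqref{eq:bu} and through
\[
\ip by=\ip bx-(1-s)(s-a).
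\]
Hence $G(x)$ and $J(x)$ are determined by $x$ and $e_1,\dots,e_{j+1}$.

Now run the method from $x_0=0$. Once $x_j$ is known, $0\le j\le N$, choose a unit vector $e_{j+1}$ orthogonal to $x_1,\dots,x_j$ and $e_1,\dots,e_j$. This is possible because $n=2N+1$. Answer with $G(x_j)$ and $J(x_j)$, which do not depend on the later choices. At the end, $x_0,\dots,x_N\in\Pi$.

\medskip\noindent\emph{Step 6: the map $F$.}
Discard repetitions among the $x_j$. Their directions $v_j$ from $x_*$ are distinct, since $x_*\notin\Pi$. Let $\widetilde M_j$ be the path of Step 4 for $x_j$. Take a smooth, compactly supported $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ in $[0,\max_j\|x_j-x_*\|]$, and put
\[
\Gamma_j(t)=\int_0^t\zeta(\tau)\big[\widetilde M_j(\tau)-M(\tau,v_j)\big]\,d\tau .
\]
By \eqref{eq:path}, $\Gamma_j(t)v_j=0$ and $\Gamma_j(\|x_j-x_*\|)=J(x_j)-G'(x_j)$. Let $W_j$ and $\chi_j$ be given by Lemma~\ref{lem:cone}, with $\eta$ so small that the caps $\|z-v_j\|<\eta$ are disjoint. Define $F(x)=G(x)+\sum_jW_j(x-x_*)$. Then
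\[
F(x_*)=0,\qquad F'(x_*)=A,\qquad F(x_j)=G(x_j),\qquad F'(x_j)=J(x_j).
\]
So the method applied to $F$ produces $x_0,\dots,x_N$.

If $\|z-v_j\|<\eta$ and $t$ is in the support of $\zeta$, then Lemma~\ref{lem:cone} and the smoothness of $M$ give
\[
\partial_tF'(x_*+tz)=\big(1-\chi_j(z)\zeta(t)\big)M(t,v_j)+\chi_j(z)\zeta(t)\widetilde M_j(t)+O(\eta),
\]
uniformly in $t$ and $z$. For all other $(t,z)$, the left-hand side equals $M(t,z)$. By \eqref{eq:M} and \eqref{eq:path}, condition \eqref{eq:radial} holds with $L\equiv1+\delta$ once $\eta$ is small enough.

The bound $\|x_k-x_*\|>1/2$ is in \eqref{eq:Pi}. For the residual, use \eqref{eq:G} at $x=x_k$. If $|1-s|\le1/2$, the first component is at least $3/8$. Otherwise \eqref{eq:bu} gives $\|b(x)\|\ge1/2$ and $\|x\|\ge1/4$, so the third component has norm at least $1/(8c)\ge1/2$.
\end{proof}

For completeness we include the one-dimensional argument for the second term.

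\begin{lemma}\label{lem:1d}
For every method and every $N\ge0$, there is $F:\R\to\R$ with $1$-Lipschitz derivative and a zero $x_*$ such that $F'(x_*)=1$, $|x_0-x_*|\le1/2$ and $|x_N-x_*|\ge2^{-10\cdot2^N}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a piecewise quadratic function with $16$-Lipschitz derivative, equal to $1$ in $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put $l_k=16\cdot32^{-2^k}$, so that $l_0=1/2$ and $l_{k+1}=l_k^2/16\le l_k/4$. Start with $z_0=0$ and $F_0(x)=x$.

Suppose that $F_k'$ is $1$-Lipschitz, that $F_k(x)=x-z_k$ in $I_k=(z_k-l_k,z_k+l_k)$, and that the iterates $x_0,\dots,x_{k-1}$ for $F_k$ lie outside $I_k$. Let $x_k$ be the next iterate. Choose $z_{k+1}=z_k\pm l_{k+1}$ so that $x_k\notin I_{k+1}$, and set
\[
F_{k+1}(x)=F_k(x)-(z_{k+1}-z_k)\,\varphi\big((x-z_k)/l_k\big).
\]
The values and derivatives outside $I_k$ are unchanged, so the iterates $x_0,\dots,x_k$ are unchanged. The assumptions then hold for $k+1$, and $I_{k+1}\subset I_k$. Take $F=F_{N+1}$ and $x_*=z_{N+1}$. Then $|x_N-x_*|\ge l_{N+1}\ge2^{-10\cdot2^N}$.
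\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
Corollary~\ref{co:holder} with $t_0=\theta/K$ gives $K\|x_k-x_*\|\le\theta^{2^k}\le2^{-(1-\theta)2^k}$. This proves the upper bound.

Let $N=\mathcal N(\theta,\varepsilon)$ and $\delta=1-\theta$. Since $\varepsilon<\theta$, we have $N\ge1$. As $(1+\delta)(1-2\delta)\le\theta$, Proposition~\ref{pr:chain} forces $\delta>c^{4N+4}$. Lemma~\ref{lem:1d} forces $\varepsilon\ge2^{-10\cdot2^N}$. Hence
\[
\log_2\frac1{1-\theta}+\log_2\log_2\frac1\varepsilon\le(4N+4)\log_2\frac1c+N+4\le\Big(8\log_2\frac1c+5\Big)N .\qedhere
\]
\end{proof}

\subsection{Randomized methods under the classical Lipschitz condition}

The classical local theorem assumes that $\beta F'$ is $K$-Lipschitz in a ball around $x_*$ containing $x_0$. If $K\|x_0-x_*\|<1$, Corollary~\ref{co:holder} solves the problem in a number of steps independent of the dimension. We now show that no constant larger than $1$ is admissible, even for square systems and randomized methods. We normalize $\|x_0-x_*\|=1$.

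\begin{theorem}\label{th:random}
For every $K>1$ there are $c_K>0$ and $\kappa>1$ with the following property. Let $n,N\ge1$, and consider any randomized method, which may use derivatives of all orders. Then there is a smooth $F:\R^n\to\R^n$ with exactly one zero $x_*$ such that $\|x_0-x_*\|=1$, $F'(x_*)$ is orthogonal, $F'$ is $K$-Lipschitz in $B(x_*,\kappa)$, and
\[
\operatorname{Prob}\big[\,\|F(x_k)\|=\|F(x_0)\|=1/2\ \mbox{ for all }k\le N\,\big]\ge1-Ne^{-c_Kn}.
\]
\end{theorem}

\begin{proof}
For a unit vector $u$, let $H(x)=\ip xux-\frac12\|x\|^2u$. This is the $n$-dimensional analogue of the complex map $z^2/2$. We have $H'(x)=\ip xu\,\mathrm{Id}+xu^T-ux^T$, and therefore
\[
\|H(x)\|=\tfrac12\|x\|^2,\qquad\|H'(x)\|=\|x\|,\qquad\|H''\|=1,\qquad H(u)=\tfrac12u,\qquad H'(u)=\mathrm{Id}.
\]
Let $\chi_1=1-\psi$, with $\psi$ as in \eqref{eq:cut}. Then $\chi_1=1$ in $[1/2,\infty)$, $\chi_1=0$ in $[0,\delta]$ for some $\delta=\delta(\eta)\in(0,1/2)$, and $|t\chi_1'(t)|+|t^2\chi_1''(t)|\le C\eta$ with $C$ absolute. By the product rule, the second derivative of $\chi_1(\|x\|)H(x)$ has norm at most $1+C'\eta$, with $C'$ absolute. Fix $\eta$ with $1+C'\eta\le K$.

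Take a smooth $\chi_2:\R\to[0,1]$ with $\chi_2=0$ in $(-\infty,\delta/8]$ and $\chi_2=1$ in $[\delta/4,\infty)$. Fix a unit vector $e$. Let $O_u$ be the reflection that takes $u$ to $e$, or the identity if $u=e$. Define
\[
F_u(x)=O_u\Big[\chi_1(\|x\|)\,\chi_2\Big(\frac{\ip xu}{\|x\|}\Big)H(x)-\frac u2\Big],\qquad F_u(0)=-\frac e2 .
\]
This map is smooth, $F_u(u)=0$ and $F_u'(u)=O_u$. At any zero $x$ we have $\ip xu>0$ and $H(x)$ is parallel to $u$. So $x=su$ with $s>0$ and $\chi_1(s)s^2=1$, which gives $s=1$. Thus $x_*=u$ is the only zero.

Put $\kappa^2=1+\delta^2/2$. If $x\in B(u,\kappa)$ and $\|x\|\ge\delta$, then
\[
2\ip xu>\|x\|^2-\delta^2/2\ge\delta\|x\|/2 .
\]
So the factor $\chi_2$ can be omitted in $B(u,\kappa)$, and $F_u'$ is $K$-Lipschitz there.

The map $F_u$ equals $-e/2$ near $0$ and near every $x$ with $\ip xu<\delta\|x\|/8$. Fix the random choices of the method and run it on the constant map $-e/2$, obtaining $x_1,\dots,x_N$. Let $u$ be uniform on the unit sphere. For a unit vector $z$ and $0<\tau<1$, the probability that $\ip zu\ge\tau$ is at most $e^{-n\tau^2/2}$, see \cite[Lemma~2.2]{B}. Hence, with probability at least $1-Ne^{-n\delta^2/128}$, the map $F_u$ equals $-e/2$ near all the $x_k$, and the method produces the same points for $F_u$. Averaging over the random choices gives one $u$ with the stated property, with $c_K=\delta^2/128$.
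\end{proof}

\section{Final remarks}\label{sec:final}

The radius $\rho$ of \cite{G} is a property of the full Gauss-Newton step. Under {\bf h}, the radius $\nu$ is a property of the problem. Two questions remain.

First, Theorem~\ref{th:main}(i) holds for every majorant function, while our proof of optimality uses {\bf h}. We do not know the optimal radius without it, in particular for the singular functions $f'$ discussed in \cite{G}.

Second, the maps in Theorem~\ref{th:main}(iii) and Proposition~\ref{pr:chain} satisfy the majorant condition with $\kappa=R$, but their Jacobians vary quickly across rays, and they are built against deterministic methods. The maps in Theorem~\ref{th:random} defeat randomized methods, but their Jacobians are $K$-Lipschitz only in a ball. It would be interesting to find the critical distance for computing some zero of $F$ when $\beta F'$ is $K$-Lipschitz in the whole space. By Corollary~\ref{co:holder}, it is at least $1/K$.

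\end{document}
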